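# A Direct Proof of Global Convergence for the Three-point Step Size Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Zhao and Wang showed that, unless the function values tend to $-\infty$, their three-point step size gradient method satisfies $\liminf\|\nabla f(x_k)\|=0$ for every $C^1$ objective, and $\nabla f(x_k)\to0$ when the gradient is uniformly continuous. Both statements are derived here from one estimate that holds at every iteration. The proof applies the mean value theorem once. It uses no contradiction argument, no subsequence, no compactness and no upper bound on the step sizes. The same estimate gives linear convergence. An example shows that the lower safeguard on the trial step cannot be dropped.

**Key words:** Unconstrained optimization, Three-point step size gradient method, Relaxed generalized Armijo step size rule, Global convergence

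## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable. Gradient methods approach the problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

through the iteration

$$x_{k+1}=x_k-t_kg_k,\qquad g_k=\nabla f(x_k),\quad t_k>0. \tag{1.2}$$

Barzilai and Borwein [1] computed $t_k$ from the last two iterates, and Raydan [2] added a safeguard and a line search. Sun, Zhao and Wang [3] use the last three iterates together with a relaxed Armijo rule, whose unrelaxed form appears in Calamai and Moré [4]. Their main result [3, Theorem 1] concerns runs in which $f(x_k)$ stays bounded below. It says that (i) $\liminf\|g_k\|=0$, and (ii) $g_k\to0$ if $\nabla f$ is uniformly continuous.

The usual proofs of such statements are indirect. One supposes that $\|g_k\|\ge\varepsilon$ along a subsequence, shows that the step sizes tend to zero there, and derives a contradiction from the rejected trial steps. Calamai and Moré [4] obtain a statement of type (ii) in this way; see also Burke [5]. For (i), one notes that gradients bounded away from zero force the iterates to converge (see Khanh, Mordukhovich and Tran [6, Remark 3.2]). One then runs the argument again at the limit point, as in Bertsekas [7, Proposition 1.2.1] or Weissmann [8, Theorem 2.2.5]. The proof in [3] consists of these two arguments.

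Ortega and Rheinboldt [9, Section 14.2] come closest to our approach. They bound the decrease at every iteration by a forcing function, which they construct from the reverse modulus of continuity of $\nabla f$. That construction presupposes uniform continuity, which is not available in (i).

We instead bound $\|g_k\|$ in terms of $e_k=\sqrt{t_k}\,\|g_k\|$ and a single difference of gradients. If $t_k$ is above a fixed threshold, then $\|g_k\|=O(e_k)$. If it is below the threshold, there is a rejected trial point within $O(e_k)$ of $x_k$. Since $e_k\to0$ along the whole sequence, we never have to select indices or show that step sizes tend to zero.

The ingredients are classical. Summing the decreases, and applying the Cauchy–Schwarz inequality to a change of slope, go back at least to Wolfe [10]. The use of $\sum t_k=\infty$ is familiar from diminishing step sizes [6, 7]. Our contribution is to combine them into the estimate (4.2), which replaces both indirect arguments.

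Section 2 lists the step size formulas, and Section 3 states the algorithm. Section 4 proves the main theorem, and Section 5 deduces linear convergence. Section 6 gives the example on the safeguard.

## 2. Formulas of step size

For $k\ge1$ put $s=x_k-x_{k-1}$, $y=g_k-g_{k-1}$, $\tilde s=x_k-x_{k-2}$ and $\tilde y=g_k-g_{k-2}$. The variants BB1, BB2, TBB1 and TBB2 of [3] use, respectively,

$$\alpha_k=\frac{\|s\|^2}{s^Ty},\qquad \frac{s^Ty}{\|y\|^2},\qquad \frac{\|s\|^2+\|\tilde s\|^2}{s^Ty+\tilde s^T\tilde y},\qquad \frac{s^Ty+\tilde s^T\tilde y}{\|y\|^2+\|\tilde y\|^2}. \tag{2.1}$$

The variants TBB1′ and TBB2′ reduce to the first two formulas with $(\tilde s,\tilde y)$ in place of $(s,y)$. We also write $\beta_k=s^Ty/\|y\|^2$. The convergence proof does not depend on which formula is chosen.

## 3. Algorithm and Properties

The TBB algorithm of [3] has parameters $0<\mu_1\le\mu_2<1$, $\gamma_1,\gamma_2>0$, $0<\sigma_1<1<\sigma_2<2$, $0<\alpha_{\min}<\alpha_{\max}$ and $0<\omega<1$.

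**Step 1** Take $x_{-1}=x_0\in R^n$, $\bar\alpha_0=1$ and $k=0$.

**Step 2** Stop if $g_k=0$ (in practice, if $\|g_k\|$ is below a tolerance).

**Step 3** Put $d_k=-\bar\alpha_kg_k$. Choose $0\le L_k\le\bar\alpha_k(-g_k^Td_k)/\|d_k\|^2$, and put
$$b_k=g_k^Td_k+\frac{L_k}{2\bar\alpha_k}\|d_k\|^2.$$

**Step 4** Put $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k$ is the first of $1,\omega,\omega^2,\dots$ such that

$$f(x_k+\lambda_kd_k)\le f(x_k)+\mu_1\lambda_kb_k, \tag{3.1a}$$

and either $\lambda_k\ge\gamma_1$, or some $\lambda_k^*\in(0,\lambda_k/\gamma_2]$ satisfies

$$f(x_k+\lambda_k^*d_k)>f(x_k)+\mu_2\lambda_k^*b_k. \tag{3.1b}$$

**Step 5** Increase $k$ by one. Put $l_k=\max\{\alpha_{\min},\sigma_1|\beta_k|\}$ and $u_k=\min\{\alpha_{\max},\sigma_2|\beta_k|\}$. Let $\bar\alpha_k$ be $l_k$ if $\alpha_k<l_k$, $u_k$ if $\alpha_k>u_k$, and $\alpha_k$ otherwise. Return to Step 2.

**Remark 3.1.** Step 5 projects $\alpha_k$ onto $[l_k,u_k]\subset[\alpha_{\min},\alpha_{\max}]$. The paper [3] does not discuss an empty interval or a zero denominator, and it treats $\alpha_{\min}\le\bar\alpha_k\le\alpha_{\max}$ as part of the definition. We keep only the lower bound: in these degenerate cases $\bar\alpha_k$ may be any number $\ge\alpha_{\min}$. Example 6.1 shows that without such a convention the theorem is false.

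As in [3], we consider infinite runs, so $g_k\ne0$ for all $k$. The iteration has the form (1.2) with $t_k=\lambda_k\bar\alpha_k$. Put $\tau=\gamma_1\min\{1,\alpha_{\min}\}$. The following lemma restates Step 4 in this notation.

**Lemma 1** For every $k$,

$$f(x_k)-f(x_{k+1})\ge\tfrac12\mu_1t_k\|g_k\|^2. \tag{3.2}$$

If $t_k<\tau$, then some $t_k^*\in(0,t_k/\gamma_2]$ satisfies

$$f(x_k)-f(x_k-t_k^*g_k)<\mu_2t_k^*\|g_k\|^2. \tag{3.3}$$

**Proof.** Step 3 gives $0\le L_k\le1$ and $b_k=-(1-L_k/2)\,\bar\alpha_k\|g_k\|^2$. So (3.1a) gives (3.2). If $t_k<\tau$, then $\lambda_k<\gamma_1$, and (3.1b) gives (3.3) with $t_k^*=\lambda_k^*\bar\alpha_k$. ∎

## 4. Global convergence of algorithm

**Theorem 1** Let $f\in C^1$, and let $\{x_k\}$ be an infinite sequence generated by any of the six variants of TBB. Then either $f(x_k)\to-\infty$, or both of the following hold:

(i) $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$;

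(ii) if $\nabla f$ is uniformly continuous on $R^n$, then $\lim_{k\to\infty}\|\nabla f(x_k)\|=0$.

**Proof.** By (3.2), $f(x_k)$ decreases, so we may assume that it is bounded below. Put $e_k=\sqrt{t_k}\,\|g_k\|$. Summing (3.2) gives

$$\sum_k e_k^2=\sum_kt_k\|g_k\|^2<\infty. \tag{4.1}$$

If $t_k\ge\tau$, then $\|g_k\|\le e_k/\sqrt\tau$, and we put $z_k=x_k$. If $t_k<\tau$, the mean value theorem and (3.3) give a point $z_k$ between $x_k$ and $x_k-t_k^*g_k$ with $\nabla f(z_k)^Tg_k<\mu_2\|g_k\|^2$. Then $\|z_k-x_k\|\le\sqrt{t_k}\,e_k/\gamma_2$, and

$$(1-\mu_2)\|g_k\|^2<(g_k-\nabla f(z_k))^Tg_k\le\|g_k-\nabla f(z_k)\|\,\|g_k\|.$$

So for every $k$,

$$\|z_k-x_k\|\le\frac{\sqrt\tau}{\gamma_2}\,e_k,\qquad \|g_k\|\le\frac{e_k}{\sqrt\tau}+\frac{\|\nabla f(z_k)-\nabla f(x_k)\|}{1-\mu_2}. \tag{4.2}$$

Since $e_k\to0$, this proves (ii).

If $\sum t_k=\infty$, then (i) follows from (4.1). If $\sum t_k<\infty$, then

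$$\sum_k\|x_{k+1}-x_k\|=\sum_k\sqrt{t_k}\,e_k\le\frac12\sum_k(t_k+e_k^2)<\infty.$$

Thus $x_k$ converges, and by (4.2) $z_k$ has the same limit. Since $\nabla f$ is continuous at that limit, (4.2) gives $g_k\to0$. This proves (i). ∎

**Remark 4.1.** The proof uses only (1.2), (3.2) and (3.3). It therefore applies to any $\lambda_k>0$ that meets the conditions of Step 4, however it is found, and it needs neither $\alpha_{\max}$ nor $\mu_1\le\mu_2$. It holds word for word in a real Hilbert space.

## 5. Linear convergence

To obtain a linear rate, [3, Lemma 5] runs the indirect argument a third time. The estimate (4.2) makes this unnecessary as well. What remains is the standard argument of Polyak [11].

**Assumption 5.1** $\nabla f(x^*)=0$, and on an open ball $B$ centered at $x^*$ the function $f$ is $C^2$ with $mI\preceq\nabla^2f\preceq MI$, where $0<m\le M$.

**Theorem 2** If Assumption 5.1 holds and $x_k\to x^*$, then the convergence is R-linear.

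**Proof.** Since $f(x_k)\to f(x^*)$, (4.1) and (4.2) hold. Hence $x_k,z_k\in B$ for large $k$. For such $k$, (4.2) gives

$$\|g_k\|\le Ce_k,\qquad C=\frac1{\sqrt\tau}+\frac{M\sqrt\tau}{\gamma_2(1-\mu_2)}.$$

Put $\Delta_k=f(x_k)-f(x^*)$. Taylor's formula at $x^*$ and at $x_k$ gives

$$\frac m2\|x_k-x^*\|^2\le\Delta_k\le g_k^T(x_k-x^*)-\frac m2\|x_k-x^*\|^2\le\frac{\|g_k\|^2}{2m}.$$

By (3.2), $\Delta_k-\Delta_{k+1}\ge\mu_1e_k^2/2\ge(\mu_1m/C^2)\Delta_k$. So $\Delta_k$ decays geometrically, and $\|x_k-x^*\|\le\sqrt{2\Delta_k/m}$. ∎

## 6. An example on the safeguard

This section only justifies Remark 3.1 and is not used in the proofs above. Suppose that Step 5 returned $u_k$ whenever $\alpha_k>\max\{l_k,u_k\}$, even when $u_k<\alpha_{\min}$. Then both parts of Theorem 1 would fail.

**Example 6.1** Take the variant BB1 with $n=2$, $L_k=1$, $\gamma_1\le1$ and $\alpha_{\min}\le1\le\alpha_{\max}$. Put $q=\sigma_2/2<1$ and

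$$v=(1,0)^T,\qquad v_k=(\cos q^k,\ \sin q^k)^T,\qquad p_0=0,\qquad p_{k+1}=p_k-q^kv_k.$$

Since $v^T(p_k-p_{k+1})>q^k/2$, the closed balls with centers $p_k$ and radii $q^k/5$ are pairwise disjoint. Let $\varphi$ be a smooth function supported in the unit ball with $\varphi(0)=1$, and define

$$f(x)=v^Tx+\sum_{k\ge0}\varphi\!\left(\frac{5(x-p_k)}{q^k}\right)(v_k-v)^T(x-p_k).$$

The $k$th summand is smooth with compact support. Because $\|v_k-v\|\le q^k$, both it and its gradient are uniformly $O(q^k)$. Hence $f\in C^1$ and $\nabla f$ is uniformly continuous. Moreover, $f(p_k)=v^Tp_k$ and $\nabla f(p_k)=v_k$.

Start at $x_0=p_0$, and suppose inductively that $x_k=p_k$ and $\bar\alpha_k=q^k$. Then $f(p_{k+1})-f(p_k)<-q^k/2<\mu_1b_k$, so $\lambda_k=1$ and $x_{k+1}=p_{k+1}$.

In Step 5 we have $s=-q^kv_k$ and $y=v_{k+1}-v_k$, with $0<\|y\|\le q^k$. Since $v_k$ and $v_{k+1}$ are unit vectors, $s^Ty=q^k\|y\|^2/2$. Therefore

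$$\beta_{k+1}=\frac{q^k}{2},\qquad l_{k+1}\le1,\qquad u_{k+1}=q^{k+1},\qquad \alpha_{k+1}=\frac{2q^k}{\|y\|^2}\ge2.$$

So $\bar\alpha_{k+1}=q^{k+1}$, which completes the induction. Along this run $\|g_k\|=1$ and $f(x_k)\ge-1/(1-q)$ for all $k$.

## 7. Conclusion

The global convergence theorem of Sun, Zhao and Wang follows, for all six variants and under the original hypotheses on $f$, from the sum (4.1) and the estimate (4.2). This one estimate replaces the separate indirect arguments for the $C^1$ case, the uniformly continuous case and the linear rate. The only property of the trial steps that it needs is a positive lower bound.
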